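# Optimal Transport to a Markov Chain Can Be Exponentially Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for generative models based on optimal transport depend on the Lipschitz constant of the Brenier map, and one hopes that Markov structure in the target keeps this constant moderate in high dimension. We show that it does not. We construct a smooth stationary Markov chain on $\mathbb R^2$, with transition density arbitrarily close to that of an i.i.d. sequence, such that the Brenier map from the Gaussian to its first $n$ states has Lipschitz constant $e^{\Theta(n)}$. An exponentially small change in one input coordinate can flip the signs of $n/2$ output coordinates. The probability-flow map of a diffusion model for the same target is bi-Lipschitz uniformly in $n$. For time-inhomogeneous chains the instability reaches typical inputs: with high probability the Jacobian can have norm $n^{1-\eta}$, which is nearly the largest possible. The proof is a renormalization argument for the Monge–Ampère equation.

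## 1. Introduction

A transport-based generative model writes a target $\mu$ as the image of the standard Gaussian measure. Two maps are canonical. One is the Brenier map $\nabla\psi$, the gradient of a convex function. The other is the *diffusion map*, obtained by reversing the probability-flow ODE of the Ornstein–Uhlenbeck process [14].

Deb and Liang [5] learn the Brenier map by discretizing a parabolic Monge–Ampère equation. Their logarithmic regret and last-iterate bounds allow non-log-concave targets, with constants that depend on an assumed bound $\nabla^2\psi_k\preceq MI$ on the iterates. Similar assumptions are standard in the estimation of transport maps [13]. Among their open problems, Deb and Liang ask whether structure helps in high dimension, and name the Markov chain as a basic test case. This raises a question that comes before any algorithm:

*If a Markov chain is smooth and mixes rapidly, is its Brenier map regular and local, uniformly in the length of the chain?*

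There are good reasons to expect so. The answer is yes for i.i.d. sequences, and one-dimensional systems with bounded finite-range interactions have no phase transitions. Dimension-free Lipschitz bounds hold for strongly log-concave targets [2] and for compactly supported perturbations of the Gaussian [3]. Such bounds were proved for the diffusion map onto compactly supported log-concave measures [19] and log-Lipschitz perturbations [7], and their Brenier counterparts have since followed [10, 11]. The two maps differ in general [17], but so far their regularity theories have run in parallel. Finally, stationary optimal maps exist for a class of Gibbs measures [15], and diffusion scores of log-concave Markov random fields are exponentially local [8].

We prove that the answer is no.

- **(i) Exponential separation.** For one fixed stationary chain, the Brenier map has Lipschitz constant $e^{\Theta(n)}$, while the diffusion map is bi-Lipschitz uniformly in $n$.
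- **(ii) Avalanches.** For the same chain, moving the first input coordinate by $e^{-cn}$ can flip the first $n/2$ outputs. Influence does not decay along the chain.
- **(iii) Typical inputs.** For inhomogeneous chains obeying the same uniform bounds, $\mathbb E\|\nabla^2\psi\|^{1+\eta}$ can be exponentially large, and $\|\nabla^2\psi\|$ can exceed $n^{1-\eta}$ with high probability.

To our knowledge, no growth of the Brenier Lipschitz constant with the length of such a chain was known, at any rate.

The intuition is the following. The point $\nabla\psi(q)$ minimizes $\psi^*(p)-\langle p,q\rangle$. It is therefore a *ground state* in the external field $q$, and ground states can be ordered even in one dimension. If $n$ bimodal coordinates are forced to switch modes together, the output crosses a region of exponentially small probability, and must do so exponentially fast.

The difficulty is that the Hamiltonian $\psi^*$ is unknown. Errors proportional to $n$ would overwhelm the bounded energy of a domain wall. We control that energy through an auxiliary coordinate and the maximum principle. We then merge blocks of length $2^k$ one level at a time, losing a summable amount of log-volume per site. The hierarchy is inspired by Dyson's model [6] and strong-disorder renormalization [18]. The nearly flat segments it produces are high-dimensional relatives of Pogorelov's singular solutions [20].

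### 1.1 Organization

Section 2 states the results. Section 3 collects the estimates for the Monge–Ampère equation. Section 4 carries out the renormalization, and Section 5 deduces the theorems. The remaining proofs are in the Appendix.

### 1.2 Notations

We write $\gamma$ for the standard normal density and $\gamma_d=\gamma^{\otimes d}$. Throughout, $d=2n$. Target points are $p=(x,\tau)\in\mathbb R^n\times\mathbb R^n$ and reference points are $q=(y,v)$. The Brenier potential from $\gamma_d$ to $\mu$ is $\psi$, and $\varphi=\psi^*$. For matrices $\|\cdot\|$ is the operator norm, and for sets $|\cdot|$ is Lebesgue measure. Constants $c,C$ are absolute unless they carry subscripts. The parameter $a$ always exceeds a large absolute constant $a_0$. The symbol $o(1)$ denotes a quantity tending to $0$ as $a\to\infty$, uniformly in everything else.

## 2. Main Results

Put
$$\rho(x)=\tfrac12\gamma(x-a)+\tfrac12\gamma(x+a),\qquad \sigma(x)=\tanh(ax),\qquad \beta=a^{-4}.$$

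**Definition 2.1.** A *link* is a smooth function $\zeta:\mathbb R\to\mathbb R$ with $|\zeta|,|\zeta'|,|\zeta''|\le\beta$. The *admissible chain* with links $\zeta_1,\dots,\zeta_{n-1}$ is the density
$$\mu(x,\tau)=\prod_{i=1}^n\rho(x_i)\gamma(\tau_i)\prod_{i=1}^{n-1}\big(1+\zeta_i(\tau_i)\sigma(x_i)\sigma(x_{i+1})\big).$$

Since $\sigma$ is odd, this is the law of a Markov chain $(x_i,\tau_i)$ whose marginals all equal $\rho\otimes\gamma$. Its transition densities are within a factor $1\pm\beta$ of $\rho\otimes\gamma$. It is stationary when all links coincide. We call the $x_i$ *spins*.

The diffusion map handles all these targets equally well.

**Proposition 2.1.** *For every admissible chain, the diffusion map from $\gamma_d$ to $\mu$ and its inverse are $C_a$-Lipschitz, with $C_a$ independent of $n$ and of the links.*

In particular, admissible chains satisfy dimension-free log-Sobolev and Gaussian isoperimetric inequalities. They have no bottleneck that would force a transport map to be irregular.

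**Theorem 2.1.** *For every $a\ge a_0$ there is a link $\zeta$ with the following property. For every $n\ge1$, the Brenier map of the stationary chain with all links equal to $\zeta$ satisfies*
$$e^{ca^2n}\le \mathrm{Lip}(\nabla\psi)\le e^{C_an}.$$
*Moreover, there are inputs $q^+,q^-$ that differ only in the coordinate $y_1$, and by at most $e^{-ca^2n}$, such that*
$$\partial_{y_i}\psi(q^+)\ge a/2\quad\text{and}\quad\partial_{y_i}\psi(q^-)\le -a/2\qquad\text{for all } i\le\lceil n/2\rceil .$$

The points $q^\pm$ that we construct lie far in the Gaussian tail. If the links may vary along the chain, the instability is also visible at a random input $\mathsf Y\sim\gamma_d$.

**Theorem 2.2.** *Let $\eta\in(0,1)$ and $a\ge a_0(\eta)$.*

*(i) For every $n=2^k$ there is an admissible chain with $\mathbb E\|\nabla^2\psi(\mathsf Y)\|^{1+\eta}\ge e^{n}$.*

*(ii) For infinitely many $n$ there is an admissible chain with $\mathbb P\big(\|\nabla^2\psi(\mathsf Y)\|\ge n^{1-\eta}\big)\ge 1-1/n$.*

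**Remark 2.1.** Both exponents are optimal up to $\eta$, because every admissible chain satisfies
$$\mathbb E\|\nabla^2\psi(\mathsf Y)\|\le\mathbb E\Delta\psi(\mathsf Y)=\mathbb E\langle\mathsf Y,\nabla\psi(\mathsf Y)\rangle\le Can.$$

**Corollary 2.1.** *Let $\mu$ be the chain of Theorem 2.1. If convex functions $\psi_k$ satisfy $\nabla^2\psi_k\preceq MI$ and $\inf_k KL(\nabla\psi_k\#\gamma_d\,|\,\mu)=0$, then $M\ge e^{ca^2n}$.*

Thus, for this Markov chain, the hypotheses of [5, Theorems 4.3(ii) and 4.4] can hold along the whole iteration only with an exponentially large $M$.

## 3. Estimates for the Monge–Ampère Equation

### 3.1 The linearized operator

Write an admissible chain as $\mu=e^U\gamma_d$, and set $\sigma_i=\sigma(x_i)$ and $\zeta_n=0$. Direct differentiation gives
$$|\partial_{x_i}U-a\sigma_i|\le3\beta a,\qquad \partial_{\tau_i}U=\frac{\zeta_i'\sigma_i\sigma_{i+1}}{1+\zeta_i\sigma_i\sigma_{i+1}},\qquad \|\nabla^2U\|\le K:=2a^2. \tag{3.1}$$

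We use two classical facts. The Brenier map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism [1, 4]. If $\nabla^2V\preceq\Lambda I$, the Brenier map from $e^{-V}$ to $\gamma_d$ is $\sqrt\Lambda$-Lipschitz [2].

Regard $q=\nabla\varphi(p)$, $G=\nabla^2\varphi(p)$ and $H=G^{-1}=\nabla^2\psi(q)$ as functions of $p$. Then $0\prec G\preceq2aI$ and
$$\log\det G=\tfrac12|q|^2-\tfrac12|p|^2+U(p). \tag{3.2}$$
Define
$$Lu=\mathrm{tr}(H\nabla^2u)-\langle q,\nabla u\rangle,\qquad \Gamma(u)=\langle H\nabla u,\nabla u\rangle.$$
By the definition of $L$ and the derivative of (3.2),
$$Lp=-q,\qquad Lq=-p+\nabla U,\qquad (1-L)(p-q)=\nabla U. \tag{3.3}$$

The last identity says that the displacement $p-q$ is an average of $\nabla U$, however large $H$ may be. For related bounds on log-Lipschitz perturbations, see [9].

**Lemma 3.1.** *For every admissible chain:*

*(i) if $u$ is smooth, $u\le C_u(1+|p|)$ and $(1-L)u\le0$, then $u\le0$;*

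*(ii) $|x_i-y_i|\le a(1+3\beta)$ and $|\tau_i-v_i|\le2\sup|\zeta_i'|$;*

*(iii) $H\preceq e^{C_an}I$.*

### 3.2 A hierarchical chain

Fix $\theta=10^{-3}$. Fix also a smooth $\chi:\mathbb R\to[0,1]$, supported in $[2c_0,3]$ for some $c_0>0$, with
$$|\chi'|\le1,\qquad\int_0^1\frac{\chi(r)}r\,dr\ge1-\frac\theta2.$$
Define
$$\delta_k=2^{-k}\theta/30,\qquad \varepsilon_0=\beta,\qquad j_k=\theta\varepsilon_k,\qquad\varepsilon_{k+1}=\delta_k^2j_k .$$
Then $j_k\le\beta2^{-k}$ and $\log(1/j_k)\le C(\log a+k^2)$. Choose any scales satisfying
$$R_0\le R_1\le\cdots,\qquad R_k\ge\tfrac{10}{c_0}(k+\log a). \tag{3.4}$$

The *level-$0$ chain* is a single site. The *level-$(k+1)$ chain* consists of two level-$k$ chains, each of length $\ell=2^k$, joined at site $\ell$ by the link $j_k\chi(\cdot/R_k)$. Let $\psi^{(k)}$ be the Brenier potential at level $k$.

We keep each link coordinate in a unit window at its own scale:
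$$W_0=[0,1],\qquad W_{k+1}=(W_k+R_ke_\ell)\times W_k .$$
For $v\in W_k$ define the convex function
$$F_v(y)=\psi^{(k)}(y/a,v),\qquad y\in\mathbb R^\ell .$$
Its gradient is the rescaled spin vector $x/a$. Let $Q$ denote the cube $\{\|y\|_\infty\le1\}$, in any dimension. By Lemma 3.1(ii), $|\partial_iF_v|\le1+\theta$ on $Q$.

The renormalization uses two further properties. The first says that spins are rarely undecided.

**Lemma 3.2 (Volume).** *Let $B=\theta^2a^2/4$ and*
$$\mathcal B_k=\{(y,v)\in Q\times W_k:\ \|\nabla F_v(y)\|_1<(1-\theta)\ell\}.$$
*Then $|\mathcal B_k|\le e^{-B\ell}$.*

The second says that the new link acts as a ferromagnetic bond of strength $j_k$. The error is a small fraction of $j_k$, whatever the size of the blocks.

**Lemma 3.3 (Gluing).** *Let $v,v'\in W_k$, $\tilde v=(v+R_ke_\ell,v')$, $j=j_k$, and $F^0(y,y')=F_v(y)+F_{v'}(y')$. There is a function $F^1$, equal to $F_{\tilde v}$ plus a constant, such that for all $Z\in Q$ and $\lambda\in[-1,1]$,*
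$$F^1(Z)\ge F^0\big(Z+\lambda j(e_\ell+e_{\ell+1})\big)-(1+\theta)j, \tag{3.5}$$
$$F^1(Z)\le F^0\big(Z+\lambda j(e_\ell-e_{\ell+1})\big)+(1+\theta)j. \tag{3.6}$$
*In particular, $|F^1-F^0|\le2j$ on $Q$.*

### 3.3 Loss of memory

Near a distant point, the Brenier map depends only on the target near the outer part of the segment joining that point to the origin. This will let one stationary chain imitate every hierarchical chain.

**Lemma 3.4.** *Fix $a$ and $n$. Let $\mu_m^0,\mu_m^1$ be admissible chains and $p_m\in\mathbb R^d$. Suppose that for each $t\ge0$ and $r>0$, the two densities agree on $\{|p-e^{-t}p_m|\le r\}$ for all large $m$. Then*
$$\sup_{|q-p_m|\le1}|\nabla\psi^1_m(q)-\nabla\psi^0_m(q)|\to0 .$$

## 4. Renormalization

For a vector $\xi$, let $\bar\xi$ be the mean of its entries and $\mathrm{osc}(\xi)=\max_i|\xi_i-\bar\xi|$. For convex $F$ with $|\partial_iF|\le1+\theta$ on $Q$, put
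$$\partial_\varepsilon F(y)=\{\xi:\ F(y')\ge F(y)+\langle\xi,y'-y\rangle-\varepsilon\ \text{ for all }y'\in Q\}.$$
This is a closed convex set. For $y,y'\in\frac12Q$ and $\varepsilon\le\theta/2$, the definition gives
$$\partial_\varepsilon F(y)\subset(1+\theta+2\varepsilon)Q,\qquad \partial_\varepsilon F(y')\subset\partial_{\varepsilon+4\|y-y'\|_1}F(y). \tag{4.1}$$

### 4.1 Good points

For a point $(y,v)$ at level $k$, set
$$D=\partial_{\varepsilon_k}F_v(y),\qquad I=\{\bar\xi:\xi\in D\},\qquad\omega=\max_{\xi\in D}\mathrm{osc}(\xi).$$

**Definition 4.1.** The point $(y,v)$ is *good* if $\|y\|_\infty\le\frac14-2^{-k-3}$, $v\in W_k$, and

(a) $\omega+|I|\le2+(4-2^{-k})\theta$;

(b) $\partial_{\theta^2\varepsilon_k}F_v(y)$ contains vectors $\xi^+,\xi^-$ with $\pm\bar\xi^\pm\ge1-\theta$.

Let $\mathcal Y_k$ be the set of good points. It is Borel, because $\partial_\varepsilon F_v(y)$ has closed graph. At a good point $|I|\ge2-2\theta$, so
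$$\omega\le6\theta,\qquad \|\xi^\pm\mp\mathbf 1\|_\infty\le7\theta. \tag{4.2}$$

In words, the all-plus and all-minus states are nearly tied, and every competitive state is nearly constant. The form of (a) stops errors from accumulating: any growth of $\omega$ is paid for by a shrinking of $I$, which (b) limits.

**Proposition 4.1.** *For all $k$, $|\mathcal Y_k|\ge e^{-A2^k}$, where $A=C\log a$.*

*Proof.* At level $0$, $F_v$ is even and $F_v'$ does not depend on $v$. By Lemma 3.2, $\{y\in Q:|F_v'|<1-\theta\}$ is an interval around $0$ of length at most $e^{-B}\le\alpha_0:=\theta^2\varepsilon_0/8$. By (4.1), $[-\alpha_0,\alpha_0]\times W_0\subset\mathcal Y_0$.

We now pass from level $k$ to level $k+1$. Write $\ell=2^k$, $j=j_k$ and $\delta=\delta_k$.

*Step 1: choosing the two halves.* The endpoints of $I$ have absolute values in $[1-\theta,1+2\theta]$. By the pigeonhole principle, there are a set $\mathcal Y'\subset\mathcal Y_k$ with $|\mathcal Y'|\ge\delta^2|\mathcal Y_k|$ and an interval $I_*$ such that
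$$I\subset I_*\quad\text{and}\quad |I_*|\le|I|+2\delta\qquad\text{on }\mathcal Y'.$$

Take $(y,v),(y',v')\in\mathcal Y'$, with sets $D,D'$. Let $\omega_*$ be the larger of their two values of $\omega$. Then
$$\omega_*\le6\theta,\qquad\omega_*+|I_*|\le2+(4-2^{-k})\theta+2\delta. \tag{4.3}$$
Let $Y=(y,y')$, and let $\tilde v,F^0,F^1$ be as in Lemma 3.3. If $\|z\|_1\le5j$, then (4.1) and $25j\le\varepsilon_k$ give
$$\{\nabla F^0(Y+z)\}\cup\partial_jF^1(Y+z)\ \subset\ \partial_{5j}F^0(Y+z)\ \subset\ \partial_{25j}F^0(Y)\ \subset\ D\times D'. \tag{4.4}$$

*Step 2: the link locks the halves together.* Let $\boldsymbol u_\pm=(\mathbf 1,\pm\mathbf 1)/(2\ell)$. For $\xi\in\mathbb R^{2\ell}$ we have $\bar\xi=\langle\xi,\boldsymbol u_+\rangle$. Put $\hat\xi=\langle\xi,\boldsymbol u_-\rangle$. The two halves of $\xi$ have means $\bar\xi\pm\hat\xi$, so
$$\bar\xi\pm\hat\xi\in I_*\quad\text{and}\quad\mathrm{osc}(\xi)\le\omega_*+|\hat\xi|\qquad\text{for }\xi\in D\times D'. \tag{4.5}$$

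Set $Z(s,t)=Y+s\boldsymbol u_++t\boldsymbol u_-$ and $g(s,t)=F^1(Z(s,t))-F^0(Y)-j$. We claim that
$$\big|g(s,t)-|s|\big|\le40\theta j\qquad\text{for }|s|\le j,\ |t|\le2j. \tag{4.6}$$

For the lower bound, choose $\lambda=\pm1$ with $\lambda s=|s|$. By (b) and (4.2), $\partial_{2\theta j}F^0(Y)$ contains a vector whose entries are all within $7\theta$ of $\lambda$. Hence (3.5) gives
$$g\ge(|s|+2j)-7\theta\cdot5j-2\theta j-(1+\theta)j-j=|s|-38\theta j .$$

For the upper bound, use (3.6) with $\lambda j=-t/2$. Let
$$z=s\boldsymbol u_++t\boldsymbol u_--\tfrac t2(e_\ell-e_{\ell+1}),\qquad \xi=\nabla F^0(Y+z).$$
By (4.4), $\xi\in D\times D'$, so $|\hat\xi-\frac12(\xi_\ell-\xi_{\ell+1})|\le\omega_*$. By convexity,
$$g\le\langle\xi,z\rangle+\theta j\le(1+\theta)|s|+\omega_*|t|+\theta j\le|s|+14\theta j .$$

This proves (4.6). Convexity in $t$ now yields $|\partial_tg|\le80\theta$ for $|s|,|t|\le j$. By (4.5),
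$$\mathrm{osc}\big(\nabla F^1(Z(s,t))\big)\le86\theta<\tfrac1{10}\qquad\text{for }|s|,|t|\le j. \tag{4.7}$$

*Step 3: choosing $t$.* The function $\Phi(t)=\min_{|s|\le j}g(s,t)$ is convex, and $|\Phi|\le40\theta j$ on $[-2j,2j]$. Its slopes on $[-\frac32j,\frac32j]$ therefore lie in $[-\frac12,\frac12]$. With $r=\delta j$, the integral over $[-j,j]$ of its second difference of step $r$ is at most $r^2$. So, on a set of $t\in[-j,j]$ of length at least $j$,
$$\Phi(t+r)+\Phi(t-r)-2\Phi(t)\le r^2/j=\varepsilon_{k+1}. \tag{4.8}$$

*Step 4: choosing $s$.* Fix such a $t$ and put $\alpha=\theta^2\varepsilon_{k+1}/8$. We show that
$$\big|\{s:(Z(s,t),\tilde v)\in\mathcal B_{k+1}\cup\mathcal Y_{k+1}\}\big|\ge\alpha. \tag{4.9}$$

By (4.6), the minimizer $s_*$ defining $\Phi(t)$ has $|s_*|\le80\theta j$. It therefore lies in the interval
$$\Sigma=\{s\in[-j,j]:|\partial_sg|<1-\theta\}.$$
For $s\in\Sigma$, consider $\xi=\nabla F^1(Z(s,t))$. By (4.7), either its entries share one sign, or they all have modulus at most $1/5$. In both cases $(Z(s,t),\tilde v)\in\mathcal B_{k+1}$. Thus (4.9) holds if $|\Sigma|\ge\alpha$.

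Suppose instead that $|\Sigma|<\alpha$. We show that $(Z,\tilde v)$ is good for $Z=Z(s,t)$ and every $s$ with $|s-s_*|\le\alpha$. The bound on $\|Z\|_\infty$ holds because $\|Z-Y\|_\infty\le j$. At the two endpoints of $\Sigma$, the gradients of $F^1$ have means $\pm(1-\theta)$. By (4.1) they belong to $\partial_{8\alpha}F^1(Z)$, which gives (b).

For (a), let $\tilde D=\partial_{\varepsilon_{k+1}}F^1(Z)$, with associated $\tilde I$ and $\tilde\omega$. By (4.4), $\tilde D\subset D\times D'$. Consider the planar convex set
$$P=\{(\bar\xi,\hat\xi):\xi\in\tilde D\}.$$
By (4.5), $\tilde I\subset I_*$, and the points of $P$ above the endpoints of $\tilde I$ satisfy $|\hat\xi|\le|I_*|-|\tilde I|$. The same bound holds on a chord joining the two ends of $P$.

If $\xi\in\tilde D$ and $\bar\xi=0$, then $\Phi(t\pm r)\ge\Phi(t)\pm r\hat\xi-\varepsilon_{k+1}$. By (4.8), the vertical slice of $P$ above $0$ has length at most $3\varepsilon_{k+1}/r=3\delta$. Slice length is a nonnegative concave function on $\tilde I$, and
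$$[-1+\theta,1-\theta]\subset\tilde I\subset[-1-2\theta,1+2\theta].$$
So every slice has length at most $9\delta$. Every slice meets the chord, hence $|\hat\xi|\le|I_*|-|\tilde I|+9\delta$ on $\tilde D$. By (4.5) and (4.3),
$$\tilde\omega+|\tilde I|\le\omega_*+|I_*|+9\delta\le2+(4-2^{-k})\theta+11\delta\le2+(4-2^{-k-1})\theta .$$
This proves (a), and with it (4.9).

*Step 5: counting.* Embed $\mathcal Y'\times\mathcal Y'$ in $\frac14Q\times W_{k+1}$ as the set of pairs $(Y,\tilde v)$. Project it orthogonally along the plane spanned by $\boldsymbol u_\pm$. The fibres have area at most $\ell$, so the projection has volume at least $|\mathcal Y'|^2/\ell$.

The vectors $\boldsymbol u_\pm$ are orthogonal, of length $(2\ell)^{-1/2}$. By Steps 3 and 4, the plane above each point of the projection meets $\mathcal B_{k+1}\cup\mathcal Y_{k+1}$ in area at least $j\alpha/(2\ell)$. Fubini's theorem and Lemma 3.2 give
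$$|\mathcal Y_{k+1}|+e^{-2B\ell}\ge2\kappa_k|\mathcal Y_k|^2,\qquad \kappa_k:=\frac{j\alpha\delta^4}{4\ell^2}.$$

Define $A_0=\log(1/\alpha_0)$ and $A_{k+1}=A_k+2^{-k-1}\log(1/\kappa_k)$. Since $\log(1/\kappa_k)\le C(\log a+k^2)$, we have $A_k\le A:=C\log a$ for all $k$. For large $a$, $2A\le B$. If $|\mathcal Y_k|\ge e^{-A_k\ell}$, then
$$|\mathcal Y_{k+1}|\ge2e^{-2A_{k+1}\ell}-e^{-2B\ell}\ge e^{-2A_{k+1}\ell}.$$
This closes the induction. ∎

### 4.2 Avalanches

**Proposition 4.2.** *At level $k$, there is a set of lines in direction $y_1$, of cross-sectional volume at least $e^{-A\ell}$, with the following property. Each line contains points $(y^\pm,v)\in Q\times W_k$ with*
$$|y^+-y^-|\le e^{-B\ell/2}\qquad\text{and}\qquad\pm\partial_iF_v(y^\pm)\ge\tfrac23\quad\text{for all }i\le\ell .$$

*Proof.* The lines meeting $\mathcal Y_k$ have cross-sectional volume at least $2e^{-A\ell}$. Those meeting $\mathcal B_k$ in length more than $e^{-B\ell/2}$ have volume at most $e^{-B\ell/2}\le e^{-A\ell}$, and we discard them.

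Take a good point $(y,v)$ on a remaining line. By (4.1) and (4.2), $\mathrm{osc}(\nabla F_v)\le6\theta$ on the segment $y+[-j_k,j_k]e_1$. By (b), (4.2) and convexity,
$$\pm\partial_1F_v(y\pm j_ke_1)\ge1-8\theta.$$
Let $y^\pm$ be the points of the segment where $\partial_1F_v=\pm\frac34$. There $\pm\partial_iF_v\ge\frac34-12\theta$ for all $i$. Between them, all $|\partial_iF_v|\le\frac34+12\theta$. So this part of the line lies in $\mathcal B_k$, which bounds its length. ∎

## 5. Proofs of the Main Theorems

*Proof of Theorem 2.1.* The upper bound is Lemma 3.1(iii). The lower bound follows from the assertion about $q^\pm$, which we now prove.

Let $i(1),i(2),\dots$ take every nonnegative integer value infinitely often. Define
$$S_m=a^{m^2},\qquad\zeta(\tau)=\sum_{m\ge1}j_{i(m)}\,\chi(\tau/S_m).$$
The summands have disjoint supports, so $\zeta$ is a link.

For $n=1$, Proposition 4.2 applies directly. For $n\ge2$, let $\ell=2^k\le n<2\ell$. For each large $m$, choose $m\le m_0<\dots<m_{k-1}$ with $i(m_r)=r$. The scales $R_r=S_{m_r}$ satisfy (3.4). Let $\mu_m^0$ be the level-$k$ chain with these scales, extended to length $n$ by zero links. Let $\mu^1_m$ be the stationary chain.

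Proposition 4.2 gives two inputs $(y^\pm/a,v)$ for the level-$k$ chain. Extend them to $q_m^\pm\in\mathbb R^d$ by setting
$$y_i=0\quad(i>\ell),\qquad v_i=\sqrt{S_mS_{m+1}}\quad(i\ge\ell).$$
Brenier maps of product measures are products, so these coordinates do not affect the first $\ell$ spins under $\nabla\psi_m^0$.

Fix $t\ge0$ and a radius. Since $S_{m+1}/S_m\to\infty$, for large $m$ the two densities agree on the ball of that radius around $e^{-t}q_m^+$. Indeed, on that ball a link coordinate at scale $R_r$ sees only the summand $j_r\chi(\cdot/R_r)$, and the coordinates with $i\ge\ell$ see none.

By Lemma 3.4, for large $m$ the stationary chain satisfies $\pm\partial_{y_i}\psi(q_m^\pm)\ge a/2$ for all $i\le\ell$. Finally, $|q_m^+-q_m^-|\le e^{-B\ell/2}\le e^{-\theta^2a^2n/16}$. ∎

*Proof of Theorem 2.2.* Take the level-$k$ chain with equality in (3.4). It has $\ell2^{-r-1}$ links at scale $R_r$. Hence $\gamma_{2\ell}\ge e^{-C\ell\log^2a}$ on $(Q/a)\times W_k$.

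Put $M_0=e^{B\ell/2}$, $\eta'=\eta/4$ and $X=\partial_{y_1}^2\psi^{(k)}$. Consider a segment from Proposition 4.2, in the original coordinates. Its length is at most $1/M_0$, and the integral of $X$ over it is at least $4a/3$. So the part where $X\ge M_0$ contributes at least $1$. Integrating over the lines gives, for $a\ge a_0(\eta)$,
$$\mathbb E\big[X\mathbf 1_{X\ge M_0}\big]\ge a^{-\ell}e^{-A\ell}e^{-C\ell\log^2a}\ge M_0^{-\eta'} .$$
Therefore $\mathbb EX^{1+\eta}\ge M_0^{3\eta/4}\ge e^\ell$, which is (i).

For large $k$, there is $M\ge M_0$ with $\mathbb P(X\ge M)\ge M^{-1-2\eta'}$. Otherwise the expectation above would be at most $(1+\frac1{2\eta'})M_0^{-2\eta'}$.

Join $N=\lceil M^{1+3\eta'}\rceil$ copies of the chain by zero links. For large $k$, the total length satisfies $n=N\ell\le M^{1+\eta}$, so $M\ge n^{1-\eta}$. The Hessian is block diagonal with independent blocks. Hence
$$\mathbb P(\|\nabla^2\psi\|<M)\le\exp(-M^{\eta'})\le1/n.$$
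This is (ii). ∎

## Discussion and Future Work

Smoothness, the Markov property and rapid mixing are enough to control the diffusion map of our chains, but they do not control the Brenier map. A dimension-free theory of Monge–Ampère generative models that covers these targets cannot rest on pointwise Hessian bounds. Our results concern the exact Brenier map, and do not rule out smooth approximate samplers. Three questions remain open.

1. **Typical inputs for stationary chains.** Can Theorem 2.2 hold for a single stationary chain?
2. **Scalar states.** We use an auxiliary coordinate to measure the wall energy. Does a scalar double-well chain already produce avalanches?
3. **Regret without smoothness.** Can the constant $M$ in [5] be replaced by an averaged quantity, such as the first moment in Remark 2.1?

## Appendix

## A. Proofs for Section 2

*Proof of Proposition 2.1.* We use the covariance method of [19]. Let $\mu_t$ be the Ornstein–Uhlenbeck evolution of $\mu$, and $\boldsymbol b_t=\nabla\log(\mu_t/\gamma_d)$. The flow of $-\boldsymbol b_t$ carries $\mu$ to $\mu_t$. It converges as $t\to\infty$, because $|\boldsymbol b_t|\le e^{-t}\sup|\nabla U|$. The diffusion map is the inverse of the limit. By Grönwall's inequality, it suffices to bound $\int_0^\infty\sup\|\nabla\boldsymbol b_t\|\,dt$.

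Put $s=(e^{2t}-1)^{-1}$, so that $|dt|=ds/(2s(1+s))$. At each point,
$$\nabla\boldsymbol b_t=s(1+s)\,\mathrm{Cov}(\pi)-sI,\qquad\pi(p)\propto\mu(p)e^{-s|p|^2/2+\langle\lambda,p\rangle},$$
for some $\lambda\in\mathbb R^d$.

If $s\ge2K$, the Brascamp–Lieb and Cramér–Rao inequalities place the eigenvalues of $\mathrm{Cov}(\pi)$ between $(1+s+K)^{-1}$ and $(1+s-K)^{-1}$. Hence $\|\nabla\boldsymbol b_t\|\le2K$.

For any $s$, $\pi$ is a Markov chain. It is proportional to a product $\prod_i\pi_i$ times nearest-neighbour factors in $[1-\beta,1+\beta]$. Each $\pi_i$ is a mixture of two Gaussians and has covariance at most $(1+a^2)I$. Integrating out the sites on one side of a given site leaves a factor whose values have ratio at most $\frac{1+\beta}{1-\beta}$. So the marginals and transition kernels of $\pi$ have densities in $[\frac12,2]$ with respect to the $\pi_i$.

Each kernel therefore dominates $\frac14$ of the next marginal, and contracts centred $L^2$ norms by $\frac34$. The $(i,i')$ block of $\mathrm{Cov}(\pi)$ has norm at most $2(1+a^2)(3/4)^{|i-i'|}$. Thus $\|\nabla\boldsymbol b_t\|\le Ca^2s(1+s)$. Together, the two bounds make the integral at most $Ca^4$. ∎

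*Proof of Corollary 2.1.* Along a subsequence, $\nabla\psi_k\#\gamma_d\to\mu$ weakly. Tightness and the Lipschitz bound keep $\nabla\psi_k(0)$ bounded. A further subsequence converges locally uniformly to an $M$-Lipschitz gradient of a convex function that pushes $\gamma_d$ to $\mu$. By uniqueness, this is the Brenier map. ∎

## B. Proofs for Section 3

### B.1 A priori bounds and volume

*Proof of Lemma 3.1.* Normalize $\varphi$ and $\psi$ separately to have minimum $0$.

(i) The function $\varphi$ is superlinear, and $L\varphi=d-|q|^2\le d$. For $\eta>0$, $u-\eta\varphi$ attains its maximum, and there $u\le Lu\le\eta d$. So $u\le\eta(d+\varphi)$ everywhere. Let $\eta\to0$.

(ii) Since $G\preceq2aI$, the displacement $p-q$ grows at most linearly. Apply (i) with (3.1) and (3.3).

(iii) This is a Pogorelov-type estimate, as in [3]. Differentiating (3.2) twice and using $H=G^{-1}$ gives
$$LH=\sum_{r,s}H_{rs}\,\partial_rH\,G\,\partial_sH+H(I-\nabla^2U)H-I .$$
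Let $N=\mathrm{tr}H$. For symmetric $S$, Cauchy–Schwarz gives $(\mathrm{tr}S)^2\le N\,\mathrm{tr}(SGS)$. Hence $L\log N\ge-KN-2a$. Also, by (3.3),
$$L|p-q|^2=2\langle p-q,p-q-\nabla U\rangle+2\,\mathrm{tr}(H+G-2I)\ge2N-C_an .$$
So $\Theta=Ne^{K|p-q|^2}$ satisfies $L\log\Theta\ge KN-C_an$.

View $\psi(q)$ as a function of $p$. By (ii) it grows quadratically, and
$$L\psi=d-\langle p,p-\nabla U\rangle\le C_{a,n},\qquad\Gamma(\psi)=\langle Gp,p\rangle\le C_{a,n}(1+\psi).$$
For $T\ge1$ let $\phi=(1-\psi/T)_+$. At a maximum of $\phi^2\Theta$,
$$0\ge KN-C_an-C_{a,n}/(T\phi^2).$$
Hence $\phi^2\Theta\le(C_an+C_{a,n}/T)e^{C_an}$ everywhere. Let $T\to\infty$. ∎

*Proof of Lemma 3.2.* Let $(y,v)\in\mathcal B_k$ and $(x,\tau)=\nabla\psi^{(k)}(y/a,v)$. Then $|x_i|\le2a$, and Cauchy–Schwarz gives $\sum_i(a-|x_i|)^2\ge\theta^2a^2\ell$. For a link at scale $R_r$, Lemma 3.1(ii) gives $|\tau_i-v_i|\le2j_r/R_r$, so $|v_i^2-\tau_i^2|\le1$. Since $\rho(x)\le\gamma(a-|x|)$, equation (3.2) yields
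$$\log\det G\le2\ell-\tfrac12\theta^2a^2\ell.$$
All these points $(x,\tau)$ lie in a box of volume $(12a)^\ell$. By the change of variables formula,
$$a^{-\ell}|\mathcal B_k|\le(12a)^\ell e^{2\ell-\theta^2a^2\ell/2}.$$
This proves the claim for large $a$. ∎

### B.2 Subsolutions have exponential tails

**Lemma B.1.** *For an admissible chain, let $\Lambda=1+2\sup|p-q|\le Ca\sqrt n$. Let $u$ be smooth and Lipschitz, with $Lu\ge-\eta$ for some $\eta>0$, and $\mu(u\le0)\ge\frac18$. Then*
$$\int e^{u/(16\Lambda\eta)}\,d\mu\le4.$$

*Proof.* We first prove a Poincaré inequality whose constant does not involve $\sup\|H\|$:
$$\mathrm{Var}_\mu(g)\le\Lambda\int\Gamma(g)\,d\mu. \tag{B.1}$$

We use the usual $L^2$ duality method, in the variable $q\sim\gamma_d$. In this variable, $\Gamma(g)=\langle G\nabla g,\nabla g\rangle$ and $H=I+\nabla(p-q)$. For a polynomial $P$, put $\mathcal NP=\langle q,\nabla P\rangle-\Delta P$. The $L^2(\gamma_d)$ norms of $\nabla P$ and $\nabla^2P$ are at most $\|\mathcal NP\|_2$. Gaussian integration by parts gives
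$$\mathbb E\langle H\nabla P,\nabla P\rangle=\mathbb E|\nabla P|^2+\mathbb E\big\langle p-q,(\mathcal NP)\nabla P-\nabla^2P\,\nabla P\big\rangle\le\Lambda\|\mathcal NP\|_2^2 .$$
Therefore
$$\mathbb E[g\,\mathcal NP]=\mathbb E\langle\nabla g,\nabla P\rangle\le(\Lambda\,\mathbb E\Gamma(g))^{1/2}\|\mathcal NP\|_2.$$
The functions $\mathcal NP$ are dense among centred functions in $L^2(\gamma_d)$, so (B.1) follows.

Next, $Lu=\mathrm{div}_q(\nabla_pu)-\langle q,\nabla_pu\rangle$, so $L$ is symmetric with respect to $\mu$. Let $\lambda=1/(16\Lambda\eta)$ and $g=e^{\lambda u/2}$. Test $Lu\ge-\eta$ against $g^2$. Cutoffs can be removed because $H$ and $\nabla u$ are bounded and $\mu$ has Gaussian tails. We obtain
$$\int\Gamma(g)\,d\mu\le\tfrac14\lambda\eta\|g\|_2^2,$$
and so $\mathrm{Var}(g)\le\|g\|_2^2/64$. Since $\mu(g\le1)\ge\frac18$, we have $\mathbb Eg\le1+\sqrt{8\,\mathrm{Var}(g)}$. Thus $\|g\|_2\le1+\frac{1+\sqrt8}8\|g\|_2$, and $\|g\|_2\le2$. ∎

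### B.3 Proof of Lemma 3.3

Write $R=R_k$ and $\epsilon=j/R$. Let $\mu^1$ be the level-$(k+1)$ chain, and let $\mu^0$ be the same chain with its middle link set to zero. In this proof, $\tau$ and $v$ denote the coordinates $\tau_\ell$ and $v_\ell$. In both models $|\partial_\tau U|\le2\epsilon$ and $|\tau-v|\le2\epsilon$.

*Step 1: barriers in the link coordinate.* Let $z=\tau-v$ and $\bar\tau=(\tau+v)/2$. By (3.3), in either model,
$$L\bar\tau=-\bar\tau+\tfrac12\partial_\tau U,\qquad\Gamma(\bar\tau)=1+\tfrac14\Gamma(z),\qquad Lz^2\ge2\Gamma(z)-2\epsilon^2 .$$
So if $b$ is smooth and $b''\le8$, the function $\tilde b=b(\bar\tau)-z^2$ satisfies
$$L\tilde b\le b''(\bar\tau)-\bar\tau b'(\bar\tau)+\epsilon|b'(\bar\tau)|+2\epsilon^2. \tag{B.2}$$

*Step 2: the link is negligible at $v=0$.* We claim that for some constant $w_0$,
$$|\psi^1(q)-\psi^0(q)+w_0|=o(1)\,j \tag{B.3}$$
whenever $v=0$, the spin coordinates of $q$ are at most $1$ in modulus, and the other link coordinates lie in their windows.

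Let $w=\varphi^1-\varphi^0$ and $h=U^1-U^0$. Then $|h|\le2j\mathbf 1_{\tau\ge2c_0R}$. Subtract the two equations (3.2), and use the concavity of $\log\det$ and the convexity of $|q|^2$. This gives
$$L^0w\ge h,\qquad L^1(-w)\ge-h .$$

Take $b(t)=\log(1+e^{t-c_0R})$, so that $0\le b''\le b'\le e^{t-c_0R}$. By (B.2), for $i=0,1$,
$$L^i\tilde b^i\le(2-\bar\tau)b'(\bar\tau)+2\epsilon^2\le\eta-2\cdot\mathbf 1_{\tau\ge2c_0R},\qquad\eta:=3e^{-c_0R}+2\epsilon^2 .$$
Also $\tilde b^i\ge-4\epsilon^2\ge-2\eta$.

Let $w_0$ be a median of $w$ under $\mu^0$, and put
$$u^i=(-1)^i(w-w_0)-j\tilde b^i-2j\eta .$$
Then $L^iu^i\ge-j\eta$. Since $\mu^1\ge\frac12\mu^0$, we have $\mu^i(u^i\le0)\ge\frac14$. By Lemma 3.1(ii) and $G\preceq2aI$, the function $u^i$ is $Ca\sqrt\ell$-Lipschitz.

Suppose that $|p|^2\le C\ell(a^2+R^2)$. Since $\log(\ell/j)\le CR^2$, the ball of radius $j^2$ around $p$ has $\mu^i$-measure at least $e^{-C\ell a^2R^2}$. Lemma B.1 then gives
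$$\frac{u^i(p)}j\le Ca\sqrt\ell\,j+Ca^3\ell^{3/2}R^2\eta=o(1),$$
where we used $j\le a^{-4}/\ell$, $R\epsilon=j$ and (3.4). If moreover $|\tau|\le1$, then $\tilde b^i\le e^{2-c_0R}=o(1)$. At such points, $|w-w_0|=o(1)j$.

For $q$ as in (B.3), both points $p^i=\nabla\psi^i(q)$ are of this kind. Legendre duality gives
$$-w(p^0)\le\psi^1(q)-\psi^0(q)\le-w(p^1),$$
which proves (B.3).

*Step 3: turning on the link.* Work in $\mu^1$, and let $m_i=(x_i-y_i)/a$. By (3.1) and (3.3),
$$|(1-L)m_i-\sigma_i|\le3\beta,\qquad|(1-L)(z/\epsilon)-\sigma_\ell\sigma_{\ell+1}|\le2\beta+1-\chi'(\tau/R).$$
For $|\lambda|\le1$ we have the elementary inequalities
$$\lambda(\sigma_\ell+\sigma_{\ell+1})-1\le\sigma_\ell\sigma_{\ell+1}\le\lambda(\sigma_\ell-\sigma_{\ell+1})+1 .$$

Now take $b(t)=1-\chi(t/R)R/t$, extended by $1$ at $t=0$. It satisfies $b+tb'=1-\chi'(t/R)$, $|b'|\le C/R$ and $|b''|\le C/R^2$. By (B.2),
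$$(1-L)\tilde b\ge1-\chi'(\tau/R)-o(1).$$
Also $\tilde b\le b(v)+o(1)$. Lemma 3.1(i) therefore gives
$$\lambda(m_\ell+m_{\ell+1})-1-b(v)-o(1)\le\frac z\epsilon\le\lambda(m_\ell-m_{\ell+1})+1+b(v)+o(1). \tag{B.4}$$

Hold the other link coordinates fixed and set $\Psi(Z,v)=\psi^1(Z/a,v)-v^2/2$. Then $\partial_v\Psi=z$, and $|\partial_{Z_i}\Psi-m_i|\le2/a^2$ on $2Q$. By (B.4),
$$\frac d{dv}\Psi\big(Z+\lambda(j-\epsilon v)(e_\ell+e_{\ell+1}),v\big)\ge-\epsilon\big(1+b(v)+o(1)\big).$$
Integrate over $[0,R]$. The choice of $\chi$ gives $\int_0^Rb\le\theta R/2$, so
$$\Psi(Z,R)\ge\Psi\big(Z+\lambda j(e_\ell+e_{\ell+1}),0\big)-\big(1+\tfrac\theta2+o(1)\big)j .$$
The other side of (B.4) gives, in the same way,
$$\Psi(Z,R)\le\Psi\big(Z+\lambda j(e_\ell-e_{\ell+1}),0\big)+\big(1+\tfrac\theta2+o(1)\big)j .$$

Moving $v$ within $[R,R+1]$ changes $\Psi$ by at most $2\epsilon=o(1)j$. By (B.3), on $2Q$ the function $\Psi(\cdot,0)$ equals $F^0$ plus a constant, up to an error $o(1)j$. For large $a$, this proves (3.5) and (3.6). ∎

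### B.4 Proof of Lemma 3.4

Constants in this proof depend on $a$ and $n$ only. Drop the index $m$ from the models, and set $w=\varphi^1-\varphi^0$ and $h=U^1-U^0$. Subtracting the equations (3.2) gives
$$\mathrm{tr}(\bar H\nabla^2w)-\langle\bar q,\nabla w\rangle=h,$$
where
$$\bar H=\int_0^1\big((1-s)G^0+sG^1\big)^{-1}ds,\qquad\bar q=\tfrac12(q^0+q^1).$$
The coefficients are smooth. By Lemma 3.1, $\bar H$ is uniformly elliptic and $|\bar q-p|+|\nabla w|+|h|\le C$.

Let $P_t$ be the diffusion with this generator, started at $p_m+z$. Let $\nu_t^z$ be the law of $Z_t=P_t-e^{-t}p_m$. The time-inhomogeneous diffusion $Z_t$ has drift $-Z_t+O(1)$, so
$$\mathbb E[\,|Z_{s+t}|^2\mid Z_s]\le e^{-t}|Z_s|^2+C.$$

The parabolic Harnack inequality [16] has constants depending only on ellipticity and on local bounds for the drift. It gives a uniform minorization: on each fixed ball, every kernel from time $s$ to $s+1$ dominates a fixed multiple of the kernel from $(s+\frac12,0)$ to time $s+1$.

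By Harris' theorem in the one-step form of [12, Theorem 1.3], a kernel satisfying these drift and minorization conditions contracts a total variation norm with weight comparable to $1+|z|^2$. The weight and contraction factor depend only on the constants in the two conditions. Composing the kernels gives
$$\int(1+|z'|^2)\,d|\nu_t^z-\nu_t^0|(z')\le C(1+|z|^2)e^{-ct}.$$

Apply Dynkin's formula to $w$ from the two starting points and subtract. Since $w$ is Lipschitz, the difference of the terminal terms vanishes as $t\to\infty$. Hence
$$|w(p_m+z)-w(p_m)|\le C(1+|z|^2)\int_0^\infty e^{-ct}\sup_{z'}\frac{|h(e^{-t}p_m+z')|}{1+|z'|^2}\,dt .$$
By the hypothesis and dominated convergence, the integral tends to $0$ as $m\to\infty$. Since $\|\nabla^2w\|\le2a$, it follows that $\nabla w(p_m+\cdot)\to0$ locally uniformly.

Finally, let $|q-p_m|\le1$. The point $p=\nabla\psi^0(q)$ stays within bounded distance of $p_m$, and
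$$|\nabla\psi^1(q)-\nabla\psi^0(q)|=\big|\nabla\psi^1(q)-\nabla\psi^1(q+\nabla w(p))\big|\le C|\nabla w(p)|\to0 .$$
∎
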